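# Revealing the Spectrum of a Sparse Matrix in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectrum-revealing CUR algorithms estimate singular values from selected rows and columns. Their cost grows polynomially with the number of singular values wanted, and their bounds need a large spectral gap. We give a randomized algorithm that uses $\tilde O(\mathrm{nnz}(A)\,\varepsilon^{-6})$ arithmetic operations on any real matrix $A$ and returns lower estimates of all its singular values. For every $k$, the first $k$ estimates sum to at least $1-\varepsilon$ times the sum of the first $k$ singular values. One run therefore approximates every unitarily invariant norm of $A$, including the nuclear norm and all Ky Fan norms. The same running time holds for Schatten $p$-quasinorms with fixed $p>1/2$. For the nuclear norm of a general $n\times n$ matrix, the best previous bound was $\tilde O((\mathrm{nnz}(A)+n^2)\,\mathrm{poly}(1/\varepsilon))$. We also select rows and columns for a spectrum-revealing CUR decomposition in $\tilde O(\mathrm{nnz}(A))$ time, however many are selected.

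## 1 Introduction

A CUR decomposition approximates $A\in\mathbb R^{m\times n}$ using some of its own columns and rows, and so inherits its sparsity. Chen et al. (2020) choose $\ell$ columns and $\ell$ rows together by pivoting on a sketch. They state a cost of $O(\mathrm{nnz}(A)\log n)+\tilde O(\ell^2(m+n))$ and the spectrum-revealing bound

$$\sigma_j^2(A)\ \ge\ \sigma_j^2(\widehat A)\ \ge\ \sigma_j^2(A)-2\gamma^2\sigma_{\ell+1}^2(A),\qquad \gamma=O(\ell\sqrt{mn}). \tag{1}$$

This is informative when the singular values fall quickly. When they fall like a small power of $j$, the lower bound is empty. In that case many singular values matter, and the term $\ell^2(m+n)$ can be far larger than the input.

How much of the spectrum can be revealed in roughly the time needed to read the nonzero entries? To our knowledge, this was open even for the sum of the singular values, the nuclear norm. Table 1 lists the earlier bounds.

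Table 1: Cost of approximating the nuclear norm of an $n\times n$ matrix with $N$ nonzeros, for constant $\varepsilon$ and up to logarithmic factors.

| Method | Cost | Cost when $N=O(n)$ |
|---|---|---|
| Musco et al. (2018) | $Nn^{1/2}+n^2$ | $n^2$ |
| Musco et al. (2018), uniformly sparse rows | $Nn^{1/3}+nN^{1/2}$ | $n^{3/2}$ |
| Dereziński and Sidford (2025) | $N+n^2$ | $n^2$ |
| This paper | $N$ | $n$ |

We establish the following.

- A pivoting procedure rescales a few rows and columns so that all ridge leverage scores become small, on both sides and at every scale (Theorem 2). We call the result *flat*.
- Regularized linear systems in a flat matrix can be solved in nearly linear time from nested, uniformly random submatrices (Theorem 1).
- In nearly linear time we estimate all singular values of any matrix, up to an explicit shift in the index (Theorem 3). The estimates determine every unitarily invariant norm to relative error $\varepsilon$ (Theorem 4).
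- Rows and columns satisfying a bound of the form (1), with a prescribed tolerance in place of $\gamma\sigma_{\ell+1}$, can be selected in nearly linear time (Theorem 5).

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 gives the algorithms, Section 5 the main guarantees, and Section 6 concludes. The proofs are in the appendices.

## 2 Notation and Preliminaries

Let $A\neq0$ and $N=\mathrm{nnz}(A)$. We discard zero rows and columns and assume $n\le m\le N$. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are padded with zeros. The pseudoinverse is $A^\dagger$, and $\|A\|_{S_p}=(\sum_j\sigma_j^p)^{1/p}$. For positive definite matrices, $P\approx_cQ$ means $c^{-1}Q\preceq P\preceq cQ$. This relation survives inversion and the addition of one positive semidefinite matrix to both sides.

We count operations in exact real arithmetic, with unit cost for Gaussian and uniform random numbers. Fix $q\in(1/2,1)$. Given $\varepsilon\in(0,1)$, put

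$$M=C_0N/\varepsilon,\qquad L=\lceil\log_2M\rceil,$$

where $C_0$ is a sufficiently large constant. The notation $\tilde O$ hides powers of $L$. Constants and these powers may depend on $q$.

Let $B=U\Sigma V^\top$ be a reduced SVD, and let $b_i^\top$ be the rows of $B$. The *row scores* (ridge leverage scores) at scale $s>0$ are

$$\tau_i(B,s)=b_i^\top(B^\top B+s^2I)^{-1}b_i=1-s^2\big[(BB^\top+s^2I)^{-1}\big]_{ii}=\sum_lU_{il}^2\frac{\sigma_l^2(B)}{\sigma_l^2(B)+s^2}. \tag{2}$$

The column scores are $\tau_j(B^\top,s)$. For $\mu\ge1$, we call $B$ **$\mu$-flat** if every row and column score is at most $\mu s^{-q}$ at every scale $s>0$. Since $\tau_i(B/s,u)=\tau_i(B,su)$, division by $s\ge1$ preserves flatness.

We use four known results.

**Lemma 1** (Johnson and Lindenstrauss, 1984). *Let $\alpha\in(0,1)$ and let $\Omega$ have $d=\Theta(L/\alpha^2)$ rows of independent $\mathcal N(0,1/d)$ entries. Except with probability $M^{-6}$, it preserves the squared norms of any $N$ fixed vectors within a factor $1\pm\alpha$.*

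**Lemma 2** (matrix Chernoff; Tropp, 2012; Cohen et al., 2017). *Let $X$ have rows $x_i^\top$ and at most $N$ columns, and let $\lambda>0$. Keep each row independently with probability*
$$\pi_i\ge\min\{1,\ c_1L\,x_i^\top(X^\top X+\lambda I)^{-1}x_i\},$$
*and multiply it by $\pi_i^{-1/2}$. Here $c_1\ge 1$ is an absolute constant. Except with probability $M^{-6}$, the result $\tilde X$ satisfies $\tilde X^\top\tilde X+\lambda I\approx_2X^\top X+\lambda I$.*

**Lemma 3** (preconditioned Chebyshev iteration; see Spielman and Teng, 2014). *Let $H\succ0$, let $aH^{-1}\preceq Z\preceq bH^{-1}$ with $a>0$, and let $\zeta\in(0,1]$. There is a symmetric linear operator $\mathrm{Cheb}(H,Z,a,b,\zeta)\approx_{1+\zeta}H^{-1}$. Applying it takes $O(\sqrt{b/a}\,\log(2/\zeta))$ products with $H$ and $Z$, and as many vector operations.*

**Lemma 4** (polynomial step; see Allen-Zhu and Li, 2017). *For $0<z_1<z_2<2$ with $z_2-z_1\ge1/M$, there is an explicit polynomial $f:[0,2]\to[0,1]$ of degree $O(L/(z_2-z_1))$ with $f\ge1-M^{-2}$ on $[0,z_1]$ and $f\le M^{-2}$ on $[z_2,2]$.*

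## 3 Related Work

### 3.1 Row and Column Selection

Gap-dependent CUR and LU bounds were developed by Anderson et al. (2015), Anderson and Gu (2017), and Chen et al. (2020). From the last paper we take the plan of choosing row and column pivots together from sketched norms. Ridge leverage score sampling (Cohen et al., 2017) needs no gap, but its cost includes a term polynomial in the target rank. Chiu and Demanet (2013) sample rows and columns uniformly, assuming that the matrix is incoherent.

Cohen et al. (2015) showed that reweighting a few rows can make all row leverage scores small. Theorem 2 is a two-sided, all-scale counterpart of that fact, with a fast construction. Its gradual scaling follows the idea of halving a regularizer step by step (Kapralov et al., 2014).

### 3.2 Spectrum Approximation

Block Krylov iteration finds $k$ singular values to constant relative accuracy with $\tilde O(k)$ matrix–vector products (Musco and Musco, 2015). Musco et al. (2018) instead count the singular values above a threshold. They combine a ridge solver, a polynomial step function (Frostig et al., 2016) and trace estimation. Our counting step uses their method.

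The closest work is by Dereziński and Sidford (2025), who obtain nearly linear time for *dense* matrices and Schatten exponents $p>1/2$. They use recursive preconditioning with increasing regularization, and pass between the two sides of the matrix by the Woodbury identity. Our solver follows that design, and the threshold $1/2$ has the same origin. Their recursion reduces the dimensions of the matrix. For a sparse input, the number of nonzeros must fall quickly enough as well, and flattening is what ensures this.

## 4 Our Approaches

Leverage score sampling need not make a sparse matrix cheaper, since the important rows and columns may hold most of its entries. However, changing $r$ rows and columns moves the count of singular values above any threshold by at most $r$. We use this freedom to make uniform sampling valid on both sides. Sampling at rate $\theta$ then keeps each entry with probability $\theta^2$, whatever the sparsity pattern.

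### 4.1 Solving with a Flat Matrix

Let $c_2$ be the absolute constant in (7) below, and set

$$\rho=(2c_2L)^{1/(2q-1)},\qquad \beta=\frac{2c_1L\mu}{1-q},\qquad s_t=\rho^t,\qquad \theta_t=\min\{1,\beta s_t^{-q}\}.$$

Let $T$ be the first index with $\theta_T^2N\le M^{-6}$.

**Algorithm 1: Multilevel Submatrix Solver**

*Input:* $B$, $\mu$, accuracy $\xi$. *Output:* a procedure that applies an operator $Z$.

1. Give every row and column an independent uniform label in $[0,1]$. Let $\mathcal I_t$ and $\mathcal J_t$ be the rows and columns with label at most $\theta_t$. Put $B_t=\theta_t^{-1}B_{\mathcal I_t,\mathcal J_t}$.
2. Define operators $Z^{(t)}$, intended to approximate $(B_t^\top B_t+s_t^2I)^{-1}$. Put $Z^{(T)}=s_T^{-2}I$. For $t<T$, write $s=s_{t+1}$ and $F=(\theta_t\theta_{t+1})^{-1/2}B_{\mathcal I_{t+1},\mathcal J_t}$, and define:
   - $Z_1$, the level $t+1$ operator with the roles of rows and columns exchanged;
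   - $Z_2=\mathrm{Cheb}(FF^\top+s^2I,\ Z_1,\ 2^{-9},\ 2^9,\ M^{-9})$;
   - $Z_3=s^{-2}(I-F^\top Z_2F)$;
   - $Z^{(t)}=\mathrm{Cheb}(B_t^\top B_t+s_t^2I,\ Z_3,\ 2^{-9}\rho^{-2},\ 2^9,\ 1)$.
3. Return $Z=\mathrm{Cheb}(B^\top B+I,\ Z^{(0)},\ 1/2,\ 2,\ \xi)$.

No operator is formed as a matrix. At level $t$, step 2 is carried out only on the nonzero rows and columns of $B_t$. On its zero columns, $Z^{(t)}$ is defined as multiplication by $s_t^{-2}$.

**Theorem 1.** *Let $B$ have at most $N$ rows, columns and nonzeros. Let $1\le\mu\le M^2$ and $1/M\le\xi\le1$. Algorithm 1 has setup cost $\tilde O(N)$, and one application of $Z$ has expected cost $\tilde O(\mu^2N)$. If $B$ is $\mu$-flat and $\|B\|_2\le16M^4$, then $Z\approx_{1+\xi}(B^\top B+I)^{-1}$ except with probability $M^{-5}$.*

The solver also estimates scores. Take $\xi=1/10$ and $\bar B=\binom{B}{I}$. Then

$$\|\bar BZb_i\|_2^2=b_i^\top Z(B^\top B+I)Zb_i$$

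is within a factor $1.21$ of $\tau_i(B,1)$. By Lemma 1 with $\alpha=1/4$, the numbers $\|\Omega\bar BZb_i\|_2^2$ are within a factor $2$ of the scores. Computing all of them takes $O(L)$ applications of $Z$ and $O(NL)$ further operations. For a scale $s\ge1$ we use $B/s$, and for column scores we transpose. Every call uses fresh randomness.

### 4.2 Flattening by Pivoting

Finding the rows to rescale requires scores, while computing scores quickly requires a flat matrix. We therefore start from a small multiple of $A$, which is flat, and double it repeatedly. A row or column becomes a *pivot* when its score approaches the limit, and is held back from then on.

Put $h=4L$. For an index set $\mathcal P$, let $D_{\mathcal P}$ be diagonal with entries $1/2$ on $\mathcal P$ and $1$ elsewhere.

**Algorithm 2: Flattening**

*Input:* $A$ with $\|A\|_F\le2^h$, and $\mu\in[512,M^2]$. *Output:* $B$, $\mathcal P$, $\mathcal Q$.

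1. Set $B=2^{-h}A$ and $\mathcal P=\mathcal Q=\emptyset$.
2. Repeat $h$ times:
   - Estimate all row and column scores of $B$ within a factor $2$, at the scales $s=1,2,4,\dots,2^h$.
   - Add to $\mathcal P$ each row, and to $\mathcal Q$ each column, whose estimate exceeds $\mu s^{-q}/32$ at one of these scales.
   - Replace $B$ by $2D_{\mathcal P}BD_{\mathcal Q}$.

**Theorem 2.** *Algorithm 2 has expected cost $\tilde O(\mu^2N)$. Except with probability $M^{-4}$, its output is $\mu$-flat and the number of pivots $r=|\mathcal P|+|\mathcal Q|$ satisfies*

$$r\le\frac{256\,h(h+1)}{\mu}\sum_{l:\ \sigma_l(A)>2}\sigma_l^q(A).$$

*Moreover, $\sigma_{l+r}(A)\le\sigma_l(B)\le\sigma_l(A)$ for all $l$.*

### 4.3 Revealing the Spectrum

We flatten separately at each threshold and count the singular values of the flat matrix.

**Algorithm 3: Spectrum Estimation**

*Input:* $A$, $\varepsilon$. *Output:* $\hat\sigma_1\ge\dots\ge\hat\sigma_n\ge0$.

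1. Set $\alpha=\varepsilon/5$, $\xi=\alpha/4$ and $\mu=256h(h+1)/\alpha$. Take $f$ from Lemma 4 with $z_1=\frac{1+\xi}{2(1+\alpha)}$ and $z_2=\frac1{2(1+\xi)}$.
2. For each threshold $u=\|A\|_F(1+\alpha)^{-g}$, $g=0,1,\dots$, with $u\ge\|A\|_FM^{-4}$:
   - Obtain $B$ from Algorithm 2 applied to $A/u$.
   - Obtain $Z$ from Algorithm 1 applied to $B$ with accuracy $\xi$.
   - Draw $\Omega$ as in Lemma 1 with accuracy $\alpha$, and set
   $$\hat n(u)=\Big\lceil\frac{\mathrm{tr}(\Omega f(Z)\Omega^\top)}{1+\alpha}-\frac1M\Big\rceil.$$
3. Let $\hat\sigma_j$ be the largest threshold $u$ with $\hat n(u)\ge j$, or $0$ if there is none.

## 5 Theoretical Analysis

### 5.1 Time Complexity

Algorithm 3 uses $O(L/\varepsilon)$ thresholds, and $\mu=\tilde O(1/\varepsilon)$. Since $z_2-z_1\ge\alpha/8$, the degree of $f$ is $O(L/\varepsilon)$. Each trace estimate has $O(L/\varepsilon^2)$ probes, so it takes $\tilde O(\varepsilon^{-3})$ applications of $Z$. Each application has expected cost $\tilde O(N\varepsilon^{-2})$, as does each flattening.

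The expected total is therefore $\tilde O(N\varepsilon^{-6})$. All iteration counts are fixed in advance, so this bound does not depend on the subroutines succeeding. Stopping at $100$ times the bound makes it a worst-case bound and adds at most $0.01$ to the failure probability.

### 5.2 Spectrum-Revealing Error Bounds

Write $\sigma_j=\sigma_j(A)$. For $\sigma_j>0$, define

$$w_j=\sum_{l\le j}(\sigma_l/\sigma_j)^q.$$

**Theorem 3.** *Fix $q\in(1/2,1)$. Algorithm 3 uses $\tilde O(\mathrm{nnz}(A)\,\varepsilon^{-6})$ operations. With probability at least $0.98$, we have $\hat\sigma_j\le\sigma_j$ for all $j$, and*

$$\hat\sigma_i\ge(1-\varepsilon)\sigma_j\qquad\text{whenever }\sigma_j>0\text{ and }1\le i\le\lceil j-\varepsilon w_j\rceil.$$

For example, suppose $\sigma_l/\sigma_j=O((j/l)^a)$ for all $l\le j$, with $a<2$. Choosing $q$ with $aq<1$ gives $w_j=O(j)$. Every singular value is then located with relative error $O(\varepsilon)$ in both value and index. The next theorem makes no assumption on the spectrum.

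**Theorem 4.** *Fix $p>1/2$. In $\tilde O(\mathrm{nnz}(A)\,\varepsilon^{-6})$ operations one can compute $\hat\sigma_1\ge\dots\ge\hat\sigma_n\ge0$ such that, with probability at least $0.98$, $\hat\sigma_j\le\sigma_j$ for all $j$ and*

$$\sum_{j\le k}\hat\sigma_j^p\ \ge\ (1-\varepsilon)\sum_{j\le k}\sigma_j^p\qquad\text{for all }k. \tag{3}$$

*For $p=1$, let $\widehat\Sigma$ be the $m\times n$ diagonal matrix of the estimates. On the same event, every unitarily invariant norm satisfies*

$$(1-\varepsilon)\|A\|\le\|\widehat\Sigma\|\le\|A\|.$$

Flattening one side at a time gives a CUR selection rule.

**Theorem 5.** *Fix $p\in(1,2]$. Given $\eta>0$, put*

$$\nu=\sum_l\min\{(\sigma_l/\eta)^p,(\sigma_l/\eta)^2\}\le(\|A\|_{S_p}/\eta)^p.$$

*In $\tilde O(\mathrm{nnz}(A))$ operations one can select columns $C$ and rows $R$ of $A$ with the following property. With probability at least $0.98$, there are $\tilde O(\nu)$ of each, and $\widehat A=CC^\dagger AR^\dagger R$ satisfies*

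$$\|A-\widehat A\|_2^2\le2\eta^2,\qquad \sigma_j^2(A)\ge\sigma_j^2(\widehat A)\ge\sigma_j^2(A)-2\eta^2\quad\text{for all }j.$$

### 5.3 Discussion

Theorem 4 removes the additive $n^2$ from the bound of Dereziński and Sidford (2025) throughout their range $p>1/2$. It also covers all unitarily invariant norms in one run, and it does not use fast matrix multiplication. Some polynomial dependence on $1/\varepsilon$ is to be expected, because Musco et al. (2018) reduce triangle detection to highly accurate Schatten norm estimation.

Theorem 3 and bound (1) apply in different regimes. The weight $w_j$ is large just after a steep drop in the spectrum, and there Theorem 3 may say nothing about $\sigma_j$. Under slow decay, (1) is empty and Theorem 3 is strongest.

For $\sigma_j\asymp j^{-a}$ with $1/2\le a<1$, apply Theorem 5 with $p=1/a$ and $\eta\asymp\sigma_{\ell+1}$. It selects $\tilde O(\ell)$ rows and columns and gives (1) with $\gamma=O(1)$. Its time bound covers the selection only, and does not include forming the core $C^\dagger AR^\dagger$.

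## 6 Conclusions

Every unitarily invariant norm of a matrix can be approximated in time nearly linear in its number of nonzeros. The method rescales a few pivot rows and columns, after which uniformly random submatrices precondition one another at all scales.

These are results in exact arithmetic. The logarithmic factors are large, the exponent of $\varepsilon$ is not optimized, and we have neither analyzed rounding errors nor run experiments. Whether nearly linear time is possible for Schatten exponents below $1/2$ remains open.

## A Proof of Theorem 1

We first compare a product of two nearly balanced factors with one of its factors.

**Lemma 5.** *Let $s>0$ and $P^\top P+sI\approx_4Q^\top Q+sI$. Then*

$$QP^\top PQ^\top+s^2I\ \approx_{16}\ (QQ^\top)^2+s^2I.$$

*Proof.* The hypothesis says $\frac14Q^\top Q-\frac34sI\preceq P^\top P\preceq4Q^\top Q+3sI$. With $G=QQ^\top$, it follows that

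$$\tfrac14G^2-\tfrac34sG+s^2I\ \preceq\ QP^\top PQ^\top+s^2I\ \preceq\ 4G^2+3sG+s^2I.$$

Now use $\frac34sG\preceq\frac3{16}G^2+\frac34s^2I$ on the left and $3sG\preceq\frac32(G^2+s^2I)$ on the right. ∎

**Sampling.** Write $B=U\Sigma V^\top=XY^\top$, where $X=U\Sigma^{1/2}$ and $Y=V\Sigma^{1/2}$. These factors are used only in the analysis. They satisfy $X^\top X=Y^\top Y=\Sigma$.

For $\sigma,s>0$,

$$\frac\sigma{\sigma+s}\le\frac{\min\{\sigma,s\}}s\le\frac2s\int_0^s\frac{\sigma^2}{\sigma^2+u^2}\,du,$$

because the integrand is at least $1/2$ for $u\le\sigma$. By (2) and flatness, every row of $X$ therefore satisfies

$$x_i^\top(\Sigma+sI)^{-1}x_i=\sum_lU_{il}^2\frac{\sigma_l(B)}{\sigma_l(B)+s}\le\frac2s\int_0^s\mu u^{-q}\,du=\frac{2\mu}{1-q}\,s^{-q}.$$

The same holds for $Y$. Put $X_t=\theta_t^{-1/2}X_{\mathcal I_t,:}$ and $Y_t=\theta_t^{-1/2}Y_{\mathcal J_t,:}$. Lemma 2 with $\lambda=s_t$ gives, for every $t\le T$ and then for all $s\ge s_t$,

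$$X_t^\top X_t+sI\approx_2\Sigma+sI,\qquad Y_t^\top Y_t+sI\approx_2\Sigma+sI. \tag{4}$$

Each level is compared directly with $\Sigma$, so a union bound suffices and the constants do not accumulate.

Let $N_t=\mathrm{nnz}(B_t)$. Row and column labels are independent, so $\mathbb EN_t\le\theta_t^2N$. In particular, $\Pr(B_T\ne0)\le M^{-6}$. Since $T=O(L)$, both (4) and $B_T=0$ hold except with probability $(2T+3)M^{-6}\le M^{-5}$. Assume that they do.

**Correctness.** Fix $t<T$ and let $s=s_{t+1}$. We have

$$B_t=X_tY_t^\top,\qquad F=X_{t+1}Y_t^\top,\qquad B_{t+1}=X_{t+1}Y_{t+1}^\top.$$

By (4), any two of $X_t,X_{t+1},Y_t,Y_{t+1}$ satisfy the hypothesis of Lemma 5. Taking $Q=Y_t$ with $P=X_t$ and with $P=X_{t+1}$ gives

$$B_t^\top B_t+s^2I\approx_{256}F^\top F+s^2I. \tag{5}$$

Taking $Q=X_{t+1}$ with $P=Y_t$ and with $P=Y_{t+1}$ gives

$$FF^\top+s^2I\approx_{256}B_{t+1}B_{t+1}^\top+s^2I. \tag{6}$$

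We show by downward induction that $Z^{(t)}\approx_2(B_t^\top B_t+s_t^2I)^{-1}$, together with the same statement with rows and columns exchanged. At $t=T$ both are exact. The two inductive steps are symmetric, so we give one.

On a zero row or column of $B_t$, the regularized Gram matrices above and $Z_1$ act as multiples of the identity, with no coupling to other coordinates. Deleting those coordinates therefore preserves all the inequalities.

By induction and (6), $Z_1\approx_{512}(FF^\top+s^2I)^{-1}$. Lemma 3 then gives $Z_2\approx_{1+M^{-9}}(FF^\top+s^2I)^{-1}$. The Woodbury identity reads

$$(F^\top F+s^2I)^{-1}=s^{-2}\big(I-F^\top(FF^\top+s^2I)^{-1}F\big).$$

As $F^\top(FF^\top+s^2I)^{-1}F\preceq I$, we obtain

$$\|Z_3-(F^\top F+s^2I)^{-1}\|_2\le M^{-9}s^{-2}.$$

By (4), $\|F\|_2\le\|X_{t+1}\|_2\|Y_t\|_2\le2(\|B\|_2+s)\le34M^4s$. For large $C_0$, the error above is thus at most half the smallest eigenvalue of $(F^\top F+s^2I)^{-1}$. Hence $Z_3\approx_2(F^\top F+s^2I)^{-1}$.

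Let $H=B_t^\top B_t+s_t^2I$. Then $H\preceq B_t^\top B_t+s^2I\preceq\rho^2H$, so (5) gives

$$2^{-9}\rho^{-2}H^{-1}\preceq Z_3\preceq2^9H^{-1}.$$

Lemma 3 yields $Z^{(t)}\approx_2H^{-1}$, which completes the induction. Since $B_0=B$ and $s_0=1$, one more use of Lemma 3 gives the stated accuracy of $Z$.

**Cost.** Listing all the submatrices takes $\tilde O(N)$ operations. Let $\mathcal T_t$ be the cost of applying a level $t$ operator on the nonzero coordinates of $B_t$. The caller handles the other coordinates, and makes no call when $N_t=0$ or $t=T$. Thus $\mathcal T_T=0$.

Level $t$ applies $Z_3$ $O(\rho)$ times, and each application uses $Z_1$ $O(L)$ times. Its vectors have length at most $N_t$, and $F$ and $B_t$ have at most $N_t$ nonzeros. For an absolute constant $c_2\ge1$,

$$\mathcal T_t\le c_2\rho L\,(N_t+\mathcal T_{t+1}). \tag{7}$$

Our choice of $\rho$ gives $c_2L\rho^{1-2q}=1/2$. Therefore

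$$\mathbb E\,\mathcal T_0\le\sum_{t<T}(c_2\rho L)^{t+1}\beta^2\rho^{-2qt}N\le2c_2\rho L\beta^2N=\tilde O(\mu^2N).$$

Step 3 adds a factor $O(L)$. This count does not use flatness. ∎

## B Proof of Theorem 2

Apart from the calls to Theorem 1, this proof uses only $0<q\le2$.

**Lemma 6.** *If $D$ and $E$ are diagonal, $D\succeq I$ and $0\preceq E\preceq I$, then $\tau_i(DBE,s)\le D_{ii}^2\,\tau_i(B,s)$.*

*Proof.* Since $(DBE)(DBE)^\top\preceq(DB)(DB)^\top$, the second formula in (2) gives $\tau_i(DBE,s)\le\tau_i(DB,s)$. By the first formula,

$$\tau_i(DB,s)=D_{ii}^2\,b_i^\top(B^\top D^2B+s^2I)^{-1}b_i\le D_{ii}^2\,\tau_i(B,s).\qquad∎$$

**Singular values.** After $a\le h$ rounds, $B=2^{a-h}DAE$, where $D$ and $E$ are diagonal with entries in $(0,1]$. Every iterate therefore satisfies $\sigma_l(B)\le\sigma_l(A)$, and in particular $\|B\|_2\le2^h\le16M^4$.

At the end, $B$ agrees with $A$ outside the pivot rows and columns. So $\mathrm{rank}(A-B)\le r$, and Weyl's inequality gives $\sigma_{l+r}(A)\le\sigma_l(B)$.

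**Flatness.** We maintain the invariant

$$\text{all row and column scores are at most }\tfrac14\mu s^{-q}\ \text{ for }s\in\{1,2,4,\dots,2^h\}. \tag{8}$$

This implies $\mu$-flatness, by the following three cases.

- For $s<1$, every score is at most $1\le\mu s^{-q}$.
- For $1\le s\le2^h$, round $s$ down to a power of two. Scores decrease with $s$, and $2^q\le4$.
- For $s>2^h\ge\|B\|_2$, the last formula in (2) gives $\tau_i(B,s)\le2(2^h/s)^2\tau_i(B,2^h)\le\mu s^{-q}$, and likewise for columns.

Initially $\|B\|_2\le1$, so all scores are at most $s^{-2}$ and (8) holds. Suppose (8) holds at the start of a round. Then $B$ is flat, so the estimates of Section 4.1 are within a factor $2$, except with probability $2M^{-5}$ per scale and side.

After $\mathcal P$ is updated, each row outside it has score at most $\mu s^{-q}/16$ at the listed scales. Write the new matrix as $(2D_{\mathcal P})BD_{\mathcal Q}$. The diagonal of $2D_{\mathcal P}$ is $1$ on $\mathcal P$ and $2$ elsewhere. By Lemma 6, the scores of pivot rows do not increase, and the other row scores grow by a factor of at most $4$. This proves (8) for rows.

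The transpose of the new matrix is $(2D_{\mathcal Q})B^\top D_{\mathcal P}$, so the same argument proves (8) for columns. The total failure probability is at most $4h(h+1)M^{-5}\le M^{-4}$.

**Number of pivots.** Fix a round and a listed scale $s$. A row flagged there has $\tau_i(B,s)>\mu s^{-q}/64$. In (2), the singular values that are at most $2$ contribute at most $4s^{-2}\le\mu s^{-q}/128$. Hence

$$\sum_{l:\ \sigma_l(B)>2}U_{il}^2\frac{\sigma_l^2(B)}{\sigma_l^2(B)+s^2}>\frac{\mu s^{-q}}{128}.$$

Put $W=\sum_{\sigma_l(A)>2}\sigma_l^q(A)$. Since $x^2/(1+x^2)\le x^q$ and $\sigma_l(B)\le\sigma_l(A)$, the left side summed over all rows is at most $s^{-q}W$. So at most $128W/\mu$ rows are flagged. Summing over $h$ rounds, $h+1$ scales and two sides gives the bound on $r$.

Finally, the algorithm makes $O(L^2)$ solver setups and $O(L^3)$ solver applications. Theorem 1 gives the cost. ∎

## C Proof of Theorem 3

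There are at most $M^2$ thresholds. For large $C_0$, all uses of Theorems 1 and 2 and Lemma 1 therefore succeed with probability at least $0.99$. With the time cutoff of Section 5.1, the probability is at least $0.98$. Assume success.

**One threshold.** Fix $u$ and its flat matrix $B$, and put

$$n_+=\#\{l:\sigma_l(B)\ge1+\alpha\},\qquad n_-=\#\{l:\sigma_l(B)>1\}.$$

The $l$-th smallest eigenvalue of $Z$ is within a factor $1+\xi$ of $1/(1+\sigma_l^2(B))$. It lies in $[0,2]$. It is at most $z_1$ if $\sigma_l(B)\ge1+\alpha$, and at least $z_2$ if $\sigma_l(B)\le1$. By Lemma 4, $f(Z)\succeq0$ and

$$n_+-1/M\le\mathrm{tr}\,f(Z)\le n_-+1/M.$$

Lemma 1, applied to the columns of $f(Z)^{1/2}$, shows that $\mathrm{tr}(\Omega f(Z)\Omega^\top)$ is within a factor $1\pm\alpha$ of this trace.

Since $n_-$ is an integer, $\hat n(u)\le n_-$. In the other direction, $\hat n(u)\ge0$ and $\hat n(u)\ge(1-2\alpha)n_+-2/M$. As $2/M\le\alpha$ and $n_+$ is an integer, we conclude that

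$$(1-3\alpha)\,n_+\le\hat n(u)\le n_-. \tag{9}$$

**Upper bound.** If $\hat n(u)\ge j$, then (9) and Theorem 2 give $\sigma_j/u\ge\sigma_j(B)>1$. Hence $\hat\sigma_j\le\sigma_j$.

**Lower bound.** Fix $j$ with $\sigma_j>0$. If $\sigma_j<\sigma_1M^{-2}$, then $w_j\ge M^{2q}\ge M$. Thus $\varepsilon w_j\ge N\ge j$, and there is nothing to prove.

Otherwise $\sigma_j/2\ge\|A\|_FM^{-4}$, and some threshold satisfies

$$\sigma_j/2\le\sigma_j(1+\alpha)^{-2}<u\le\sigma_j(1+\alpha)^{-1}.$$

Every singular value of $A$ above $2u$ has index less than $j$. By Theorem 2 and the choice of $\mu$, the number of pivots at this threshold satisfies

$$r\le\alpha\sum_{l<j}(\sigma_l/u)^q\le2\alpha w_j.$$

The matrix $A/u$ has at least $j$ singular values that are $1+\alpha$ or larger, so Theorem 2 gives $n_+\ge j-r$. Using (9) and $w_j\ge j$,

$$\hat n(u)\ge(1-3\alpha)(j-2\alpha w_j)\ge j-5\alpha w_j=j-\varepsilon w_j.$$

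Since $\hat n(u)$ is an integer, every $i\le\lceil j-\varepsilon w_j\rceil$ satisfies $\hat\sigma_i\ge u\ge(1-\varepsilon)\sigma_j$. ∎

## D Proof of Theorem 4

Choose $q$ with $1/2<q<\min\{1,p\}$, and apply Theorem 3 with accuracy $\varepsilon'$. Fix $k$ and $x>0$, and let $j=\#\{l\le k:\sigma_l\ge x\}$. If $j\ge1$, then $\sigma_j\ge x$, and Theorem 3 gives

$$\#\{l\le k:\hat\sigma_l\ge(1-\varepsilon')x\}\ \ge\ j-\varepsilon'w_j\ \ge\sum_{l\le k:\ \sigma_l\ge x}\big(1-\varepsilon'(\sigma_l/x)^q\big).$$

The outer inequality is trivial when $j=0$. Multiply it by $px^{p-1}$ and integrate over $x>0$. Since $p>q$, we get

$$(1-\varepsilon')^{-p}\sum_{l\le k}\hat\sigma_l^p\ \ge\ \Big(1-\frac{\varepsilon'p}{p-q}\Big)\sum_{l\le k}\sigma_l^p.$$

Taking $\varepsilon'$ to be a small constant multiple of $\varepsilon$ proves (3).

Fan's dominance theorem (Bhatia, 1997, Chapter IV) states that if $\sum_{j\le k}\sigma_j(P)\le\sum_{j\le k}\sigma_j(Q)$ for all $k$, then $\|P\|\le\|Q\|$ in every unitarily invariant norm. For $p=1$, apply it to the pairs $((1-\varepsilon)A,\widehat\Sigma)$ and $(\widehat\Sigma,A)$. ∎

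## E Proof of Theorem 5

Scale so that $\eta=1$, and take $\varepsilon=1/2$ in the definition of $M$. If $\|A\|_F\ge N^2$, then $\nu\ge\sigma_1\ge N$, and we may select everything. Otherwise $\|A\|_F\le2^h$. We describe the choice of rows; columns are chosen in the same way from $A^\top$.

**One-sided flattening.** Run Algorithm 2 with exponent $q=p$ and $\mu=512$, computing only row scores and keeping $\mathcal Q$ empty. The row arguments of Appendix B apply unchanged. Provided the scores can be estimated, every iterate satisfies $\tau_i(B,s)\le\mu s^{-p}$ for all $s>0$, and $|\mathcal P|=O(L^2\nu)$.

To estimate them, we simplify Algorithm 1. Keep all columns, and put

$$s_t=\rho^t,\qquad\theta_t=\min\{1,c_1L\mu s_t^{-p}\},\qquad B_t=\theta_t^{-1/2}B_{\mathcal I_t,:},$$

where $\rho=(2c_2L)^{1/(p-1)}$. Stop at the first $T$ with $\theta_TN\le M^{-6}$.

Lemma 2, applied to $B$ with $\lambda=s_t^2$, gives $B_t^\top B_t+s^2I\approx_2B^\top B+s^2I$ for all $s\ge s_t$. These relations and $B_T=0$ hold except with probability $M^{-5}$. They imply

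$$B_t^\top B_t+s_{t+1}^2I\approx_4B_{t+1}^\top B_{t+1}+s_{t+1}^2I.$$

So $Z^{(t+1)}$ can take the place of $Z_3$, and the induction of Appendix A gives the same accuracy. Recurrence (7) still holds, now with $\mathbb EN_t\le\theta_tN$. Since $c_2L\rho^{1-p}=1/2$, one application has expected cost $\tilde O(N)$.

**Selection.** For the final $B$, compute estimates $\tilde\tau_i$ of $\tau_i(B,1)$ within a factor $2$. Sample row $i$ independently with probability $\min\{1,2c_1L\tilde\tau_i\}$. The expected sample size is at most

$$4c_1L\sum_l\frac{\sigma_l^2(B)}{\sigma_l^2(B)+1}\le4c_1L\nu.$$

Let $R$ consist of the rows of $A$ that were sampled or lie in $\mathcal P$. Markov's inequality, with large enough constants, bounds the sample sizes and the running time on both sides. The total failure probability is then at most $0.02$.

**Error.** Suppose $Rx=0$. The matrix $B$ differs from $A$ only by a scaling of the rows in $\mathcal P$, and those rows annihilate $x$. Hence $Ax=Bx$. The rescaled sample $\tilde B$ also annihilates $x$, so Lemma 2 gives

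$$\|Bx\|_2^2+\|x\|_2^2\le2\|x\|_2^2.$$

Thus $\|A(I-\Pi_R)\|_2\le1$ for $\Pi_R=R^\dagger R$. Likewise, $\|(I-\Pi_C)A\|_2\le1$ for $\Pi_C=CC^\dagger$.

The two terms in

$$A-\widehat A=(I-\Pi_C)A+\Pi_CA(I-\Pi_R)$$

have orthogonal column spaces, so $\|A-\widehat A\|_2^2\le2$. Moreover,

$$A^\top A\preceq(\Pi_CA)^\top(\Pi_CA)+I,\qquad(\Pi_CA)(\Pi_CA)^\top\preceq\widehat A\widehat A^\top+I.$$

These give $\sigma_j^2(A)\le\sigma_j^2(\widehat A)+2$. Finally, orthogonal projections do not increase singular values, so $\sigma_j(\widehat A)\le\sigma_j(A)$. ∎
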